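\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\im}{\mathrm{i}}

\begin{document}
\title{Minimax-Optimal Device Selection and Power Control for Wireless Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

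\begin{abstract}
This paper considers wireless federated learning (FL) with analog broadcasting and over-the-air aggregation on Rayleigh fading channels, where each device restarts from the noisy model that it receives. The known bounds for this system have an error floor unless the transmit power grows with time. We find, up to absolute constants, the smallest optimality gap that any device selection, power control, and server update can guarantee under fixed power budgets. For $L$-smooth, possibly non-convex losses on $\mathbb{R}^d$ with a minimizer of norm at most $R$, the minimax gap after a large number $T$ of rounds is
\[
\Theta\left(\frac{d^2LR^2}{\max\{S_{\rm dl},S_{\rm up}\}\,\ln^2T}\right),
\]
where $S_{\rm dl}$ and $S_{\rm up}$ are the budget-to-noise ratios of the two links, and the larger one is at least the number of local steps. Thus there is no floor, and only the stronger link enters the leading term. The gradient variance, the data heterogeneity, and the number of devices do not affect its order. The lower bound holds already for convex losses and identical devices. For convex losses, we also give a reweighed update of linear complexity whose remainder term is polynomial in the dimension.
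\end{abstract}

\section{Introduction}
Federated learning (FL) lets wireless devices train a common model while their data stay local \cite{McMahan}. The model crosses the channel twice in each round, from the parameter server (PS) to the devices and back. Analog transmission makes both crossings cheap, since one broadcast reaches every device and over-the-air computation (AirComp) adds up the uploads in the channel. Fading and receiver noise then enter the training directly. A basic question is how small the training loss can be made with a given power budget.

Many studies concentrate on the uplink. The authors in \cite{Zhu} selected devices by truncated channel inversion, and the authors in \cite{Cao} optimized the transmit powers under the Polyak--{\L}ojasiewicz condition. Heterogeneous mobile networks and non-coherent receivers were recently treated in \cite{Xiang} and \cite{Wen}. In \cite{Jha}, the authors proved lower bounds for convex optimization in which the gradients cross a Gaussian channel but are computed at exactly known points.

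Downlink noise behaves differently, because it moves the point at which a gradient is computed. The authors in \cite{Amiri} analyzed this effect for strongly convex losses. In \cite{Wei}, the $\mathcal{O}(1/T)$ rate was retained by letting the downlink signal-to-noise ratio (SNR) grow like $t^2$ in round $t$. The authors in \cite{Upadhyay} reached stationary points of non-convex losses with a downlink SNR growing like $t$, and they asked for lower bounds valid for all algorithms. Designs with two imperfect links were further studied in \cite{Zhang,Karbalayghareh}. The authors in \cite{Mou} worked at constant SNR, but their devices keep a model between rounds and are resynchronized over an additional coded channel.

Our starting point is the work of Guo, Li, Huang, Qin, Shen, and Zhang \cite{Guo}, in which both links are analog, both fade, and the devices keep no state. Their Theorem~1 bounds the expected optimality gap for smooth non-convex losses by a geometric term plus a floor. The floor has four parts, which come from the gradient variance, the data heterogeneity, the downlink, and the uplink. The two channel parts are added, so the noisier link dominates. As explained in Remark~\ref{rem:source}, the geometric decay does not follow from the assumptions made there. We know of no earlier bound for this system that tends to zero at fixed power, and of no lower bound that covers all designs.

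This paper keeps the devices, channels, and power constraints of \cite{Guo}, and changes only the decisions of the PS. The contributions are the following.
\begin{itemize}
\item We give a selection, power control, and aggregation scheme whose gap to the global minimum vanishes for every smooth loss with a minimizer in a known ball. With $S=\max\{S_{\rm dl},S_{\rm up}\}$, the gap is $\mathcal{O}(d^2LR^2/(S\ln^2T))$ plus a remainder that decays polynomially in $T$. All four parts of the floor are removed.
\item We prove a matching lower bound for every adaptive scheme, including the algorithm of \cite{Guo}. The bounds agree up to an absolute constant, so the dependence on $T$, $d$, $L$, $R$, and both power budgets is sharp. In particular, extra power on the weaker link does not improve the order of the gap.
\item For non-convex losses the remainder is exponential in $d$, as is usual in global optimization. For convex losses we remove this dependence by an update that multiplies the received model difference by one signed scalar weight.
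\end{itemize}

Several of our tools are classical. Gaussian deconvolution and its logarithmic rates go back to \cite{Carroll,Fan}, with perturbed design points treated in \cite{Berkson} and unequal noise levels in \cite{Delaigle}. Nonnegative band-limited kernels of small variance appear in \cite{Yudin,Ehm}. The fact that Gaussian noise hides the offset of a fine lattice underlies the smoothing parameter of \cite{Micciancio}. Gradient oracles built from slightly biased coins are standard in lower bounds \cite{NY,Agarwal}.

Section~\ref{sec:system} describes the system and the proposed scheme. Section~\ref{sec:conv} bounds its optimality gap. Section~\ref{sec:min} optimizes the bound, shows that no scheme does better, and treats convex losses. Section~\ref{sec:conc} concludes.

{\it Notation:} Bold lower-case letters are vectors, $\|\cdot\|$ is the Euclidean or operator norm, $\e_i$ is a standard basis vector, $*$ is convolution, and $\im=\sqrt{-1}$. The product $\z^T\x$ involves no conjugation. The density of $\mathcal{N}(\zero,V\I)$ is $\phi_V$, and $\|X\|_{L^p}=(\Ex\|X\|^p)^{1/p}$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

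\section{System Model}\label{sec:system}
\subsection{Preliminaries}
One PS and $K$ devices aim to minimize
\begin{equation}
F(\w)=\sum_{k=1}^Kq_kF_k(\w),\qquad \w\in\mathbb{R}^d,
\end{equation}
where $F_k$ is the loss of device $k$ and $q_k$ is its share of the data. The channel coefficients $h_k^{\rm dl}(t)$ and $h_k^{\rm up}(t)$ are independent $\mathcal{CN}(0,1)$ variables and are known to the PS. The complex receiver noises have variances $\sigma_d^2$ and $\sigma_u^2$. Since models are real, each receiver keeps the real part after equalization. The budgets per round are $P_{\rm dl},P_{\rm up}>0$, and we write
\begin{equation}
S_{\rm dl}=P_{\rm dl}/\sigma_d^2,\qquad S_{\rm up}=P_{\rm up}/\sigma_u^2,\qquad S=\max\{S_{\rm dl},S_{\rm up}\}.
\end{equation}
A budget covers a whole vector, so $S/d$ is the SNR per symbol.

\subsection{Wireless FL Algorithm}\label{subsec:model}
Round $t$ has the three steps of \cite{Guo}. We omit $t$ where it is clear.
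\begin{itemize}
\item[(1)] \textbf{Broadcasting:} The PS picks a model $\w(t)$ and a scaling $p_s>0$ with $p_s^2\|\w(t)\|^2\le P_{\rm dl}$. After descaling, device $k$ holds
\begin{equation}\label{eq:dl}
\w_k^0=\w(t)+\n_k,\qquad \n_k\sim\mathcal{N}(\zero,v_k\I),\qquad v_k=\frac{\sigma_d^2}{2p_s^2|h_k^{\rm dl}|^2}.
\end{equation}
\item[(2)] \textbf{Local Model Update:} With a learning rate $\eta\in[0,1/(EL)]$, the device computes $\w_k^\tau=\w_k^{\tau-1}-\eta\g_k^\tau$ for $\tau=1,\dots,E$. Here $\g_k^\tau$ is a stochastic gradient of $F_k$ at $\w_k^{\tau-1}$, and $L$ is the smoothness constant.
\item[(3)] \textbf{Model Aggregation:} As in \cite{Guo}, the PS knows the norms $\|\w_k^E\|$. It picks selection indicators $a_k\in\{0,1\}$ and scalings $p_k$ with $a_kp_k^2\|\w_k^E\|^2/|h_k^{\rm up}|^2\le P_{\rm up}$, and it receives
\begin{equation}\label{eq:ul}
\mathbf{v}(t)=\sum_{k=1}^Ka_kp_k\w_k^E+\n,\qquad \n\sim\mathcal{N}(\zero,\tfrac12\sigma_u^2\I).
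\end{equation}
\end{itemize}
A \emph{scheme} is a possibly randomized rule by which the PS chooses $\w(t),p_s,\eta,a_k,p_k$, and the final model $\w(T+1)$ from what it has observed. The algorithm of \cite{Guo} is a scheme with $\w(t+1)=\mathbf{v}(t)/\sum_ka_kp_k$.

\begin{remark}
Our schemes select at most one device per round, so they also obey a sum uplink budget $P_{\rm up}$. Our lower bound is proved under the weaker individual constraint. All results therefore hold for both constraints considered in \cite{Guo}.
\end{remark}

\subsection{Proposed Scheme}\label{subsec:scheme}
The PS needs to know approximately where a gradient was computed. A strong downlink provides this, because $\w_k^0$ is close to what was sent. A strong uplink provides it too, because the device returns its whole model, which is close to $\w_k^0$ when $\eta$ is small. We use the stronger link and reduce the remaining blur by deconvolution.

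The parameters are a selection threshold $h_0\ge1$, a concentration $\Lambda\ge1$, a bandwidth $\Omega>0$, and a normalized learning rate $\gamma\in(0,1/2]$. We require $Sh_0\ge100\Lambda$ and put
\begin{equation}\label{eq:par}
\eta=\frac{\gamma}{EL},\qquad V=\frac{R^2}{\Lambda},\qquad v=\frac{50R^2}{Sh_0}\le\frac V2,
\end{equation}
where $R$ bounds the norm of a minimizer. For $s>0$ and $\z\in\mathbb{C}^d$, let $\ell_s(\z,\x)=\exp(\z^T\x/s-\z^T\z/(2s))$.

\emph{Device selection and power control.} In each round the PS draws one index $k$ with probability $q_k$. The round is \emph{good} if $|h_k^{\rm dl}|^2\ge h_0$ and $|h_k^{\rm up}|^2\ge h_0$, which has probability $e^{-2h_0}$. Other rounds are idle. In a good round the PS obtains $\y=\mathbf{v}(t)/p_k$ and forms a function $\Psi_t$ on $\mathbb{C}^d$ as follows.
\begin{itemize}
\item \emph{Downlink mode} ($S_{\rm dl}\ge S_{\rm up}$). Draw $\uu\sim\mathcal{N}(\zero,(V-v)\I)$, and stay idle if $\|\uu\|>10R$. Otherwise broadcast $\w(t)=\uu$ with $p_s^2=\sigma_d^2/(2v|h_k^{\rm dl}|^2)$, select device $k$ with $p_k^2=h_0P_{\rm up}/(R^2+\|\w_k^E\|^2)$, and set
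\begin{equation}\label{eq:psiD}
\Psi_t(\z)=\frac{\z^T(\uu-\y)}{\eta E}\int_0^1\ell_{V-v}(a\z,\uu)\,da.
\end{equation}
\item \emph{Uplink mode} ($S_{\rm dl}<S_{\rm up}$). Broadcast $\w(t)=\zero$ with $p_s^2=\sigma_d^2/(2V|h_k^{\rm dl}|^2)$, and stay idle if $\|\w_k^E\|>10R$. Otherwise select device $k$ with $p_k^2=\sigma_u^2/(2v)$, and set
\begin{equation}\label{eq:psiU}
\Psi_t(\z)=\frac{V}{\eta E}\int_0^1\frac{1-\Xi_a}{a}\,da,\qquad \Xi_a=\ell_V(a\z,\y)\exp\left(-\frac{va^2\z^T\z}{2V^2}\right).
\end{equation}
\end{itemize}
In every idle round, $\Psi_t=0$. Since $(10R)^2/(2vh_0)=S$, both power constraints hold in every round. In either mode, the starting point $\w_k^0$ has law $\mathcal{N}(\zero,V\I)$ before the norm test, and the stronger link adds noise of variance $v$.

\emph{Aggregation.} Let $\varphi(\bxi)=\max\{1-4\|\bxi\|^2/\Omega^2,0\}$ and define
\begin{equation}\label{eq:kernel}
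m=\frac{\varphi*\varphi}{(2\pi)^d\int\varphi^2},\qquad \kappa_0(\x)=\int m(\bxi)e^{\im\bxi^T\x}d\bxi,\qquad Z=\int\kappa_0\phi_V,\qquad \kappa=\frac{\kappa_0\phi_V}{Z}.
\end{equation}
The function $m$ is nonnegative and vanishes for $\|\bxi\|>\Omega$. After $T$ rounds, the PS computes
\begin{equation}\label{eq:est}
\hat F(\w)=\frac{e^{2h_0}}{TZ}\sum_{t=1}^T\mathrm{Re}\int m(\bxi)e^{-V\|\bxi\|^2/2}\,\Psi_t(\w+\im V\bxi)\,d\bxi
\end{equation}
on a $(1/\Omega)$-net $\mathcal{W}$ of the ball $\{\|\w\|\le R\}$, chosen inside the ball with $|\mathcal{W}|\le(1+2\Omega R)^d$. It takes a minimizer $\hat\w$ of $\hat F$ on $\mathcal{W}$ and outputs $\w(T+1)=\hat\w+\bm\zeta$, where $\bm\zeta$ is drawn independently from the density $\kappa$.

\section{Convergence Analysis}\label{sec:conv}
\subsection{Preliminaries}
\begin{assumption}[\textbf{Smoothness}]\label{as:1}
Each $\nabla F_k$ is $L$-Lipschitz.
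\end{assumption}
\begin{assumption}[\textbf{Stochastic gradients}]\label{as:2}
A stochastic gradient $\g$ of $F_k$ at $\w$ is a fresh draw from a law that depends only on $k$ and $\w$, with $\Ex\g=\nabla F_k(\w)$ and $\Ex\|\g-\nabla F_k(\w)\|^2\le\mu^2$.
\end{assumption}
\begin{assumption}[\textbf{Heterogeneity}]\label{as:3}
$\|\nabla F_k(\w)-\nabla F(\w)\|^2\le\delta$ for all $k$ and $\w$.
\end{assumption}
\begin{assumption}[\textbf{Scale}]\label{as:4}
$F$ attains its minimum $F^*$ at some $\w^*$ with $\|\w^*\|\le R$.
\end{assumption}
The first three assumptions are those of \cite{Guo}, where smoothness is stated for $F$ and used for each $F_k$. The fourth replaces the initial gap as the measure of problem size, and Theorem~\ref{th:minimax} shows that the dependence on $R$ is necessary. We write
\[
G=1+\frac{\mu+\sqrt\delta}{LR},\qquad \Gamma=d+G+\Lambda+\Omega R+\frac1{S_{\rm up}}.
\]

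\subsection{Theoretical Results on Convergence}
Four lemmas prepare the main bound.

\begin{lemma}\label{lem:local}
Let device $k$, drawn with probability $q_k$, start from $\x$ with $\eta EL=\gamma\le1/2$. Put $\bar\g=(\x-\w_k^E)/(\eta E)$ and $B(\x)=2L(GR+\|\x\|)$. Then, given $\x$,
\[
\|\bar\g\|_{L^2}\le B(\x),\qquad \|\Ex\bar\g-\nabla F(\x)\|\le\gamma B(\x).
\]
\end{lemma}
\begin{IEEEproof}
Fix $k$ and write $B=B(\x)$. Since $\|\nabla F_k(\w^*)\|\le\sqrt\delta$, we have $\mu+\|\nabla F_k(\x)\|\le B/2$. Suppose that the first $\tau-1$ stochastic gradients have $L^2$ norm at most $B$. Then $L\|\w_k^{\tau-1}-\x\|_{L^2}\le\gamma B$. Hence $\|\g_k^\tau\|_{L^2}\le B/2+\gamma B\le B$ and $\|\Ex\g_k^\tau-\nabla F_k(\x)\|\le\gamma B$. Induction and averaging over $\tau$ and $k$ give the claim.
\end{IEEEproof}

\begin{lemma}\label{lem:kernel}
For all $V,\Omega>0$, the function $\kappa$ is a radial probability density, and
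\begin{equation}\label{eq:kbounds}
\int\|\x\|^2\kappa(\x)\,d\x\le\min\left\{\frac{2d(d+4)}{\Omega^2},\,dV\right\},\qquad \frac{\int m}{Z}\le\min\left\{e^{V\Omega^2/2},\,e^{d+4}(1+V\Omega^2)^{d/2}\right\}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The function $\kappa_0$ is the normalized square of the real, radial Fourier transform of $\varphi$. By Plancherel's theorem, it is a probability density with second moment
\[
\frac{\int\|\nabla\varphi\|^2}{\int\varphi^2}=\frac4{\Omega^2}\cdot\frac{\int_0^14r^{d+1}dr}{\int_0^1(1-r^2)^2r^{d-1}dr}=\frac{2d(d+4)}{\Omega^2}.
\]
Reweighting by $\phi_V$, which decreases in $\|\x\|$, cannot increase the second moment. Also,
\begin{equation}\label{eq:Z}
Z=\int m(\bxi)e^{-V\|\bxi\|^2/2}d\bxi,\qquad \int\|\x\|^2\kappa_0\phi_V=\int m(\bxi)(dV-V^2\|\bxi\|^2)e^{-V\|\bxi\|^2/2}d\bxi\le dVZ.
\end{equation}
This proves the first claim and the bound $\int m/Z\le e^{V\Omega^2/2}$, which settles the second claim if $V\Omega^2\le d$. Otherwise, the Cauchy--Schwarz inequality gives $\int m=\kappa_0(0)\le(\Omega/2\pi)^d$, and Jensen's inequality gives $Z\ge(2\pi V)^{-d/2}e^{-d(d+4)/(V\Omega^2)}\ge(2\pi V)^{-d/2}e^{-d-4}$.
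\end{IEEEproof}

\begin{lemma}\label{lem:rep}
The function $F*\phi_V$ has an entire extension $\mathcal{F}$ to $\mathbb{C}^d$, and
\begin{equation}\label{eq:rep}
(F*\kappa)(\w)-\mathcal{F}(\zero)=\frac1Z\int m(\bxi)e^{-V\|\bxi\|^2/2}\left[\mathcal{F}(\w+\im V\bxi)-\mathcal{F}(\zero)\right]d\bxi.
\end{equation}
Moreover, let $0<s\le V$, and let $\uu\sim\mathcal{N}(\zero,s\I)$ and $\x-\uu\sim\mathcal{N}(\zero,(V-s)\I)$ be independent. Then
\begin{equation}\label{eq:line}
\mathcal{F}(\z)-\mathcal{F}(\zero)=\int_0^1\Ex\left[\ell_s(a\z,\uu)\,\z^T\nabla F(\x)\right]da.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Since $F$ grows at most quadratically, $\mathcal{F}(\z)=\int F(\x)\ell_V(\z,\x)\phi_V(\x)\,d\x$ is entire, and it equals $F*\phi_V$ for real $\z$. Completing the square gives
\[
e^{-V\|\bxi\|^2/2}\ell_V(\w+\im V\bxi,\x)\phi_V(\x)=e^{\im\bxi^T(\x-\w)}\phi_V(\x-\w).
\]
Integrating against $F(\x)m(\bxi)/Z$ and using \eqref{eq:Z} proves \eqref{eq:rep}. For real $\z$, the weight $\ell_s(a\z,\uu)$ shifts the mean of $\uu$ to $a\z$, so the integrand in \eqref{eq:line} is $\frac{d}{da}\mathcal{F}(a\z)$. Both sides of \eqref{eq:line} are entire, so they agree on $\mathbb{C}^d$.
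\end{IEEEproof}

\begin{lemma}\label{lem:stat}
Let $\z=\w+\im V\bxi$ with $\|\w\|\le R$ and $\|\bxi\|\le\Omega$, and put $M=\exp(V\|\bxi\|^2/2+v\Omega^2)$. In either mode, given that round $t$ is good,
\begin{align}
|\Ex\Psi_t(\z)-\mathcal{F}(\z)+\mathcal{F}(\zero)|&\le LR^2\,\Gamma^{Cd}M\left(\gamma e^{10\Lambda}+e^{-17\Lambda}/\gamma\right),\label{eq:bias}\\
\|\Psi_t(\z)\|_{L^2}&\le LR^2\,\Gamma^{Cd}Me^{11\Lambda}/\gamma.\label{eq:var}
\end{align}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:stat}.
\end{IEEEproof}

\begin{theorem}\label{th:gap}
Under Assumptions~\ref{as:1}--\ref{as:4}, the scheme of Section~\ref{subsec:scheme} satisfies, for every $T\ge1$,
\begin{equation}\label{eq:gap}
\Ex[F(\w(T+1))]-F^*\le\underbrace{\frac{(d+2)^2L}{\Omega^2}}_{(a)}+LR^2\,\Gamma^{Cd}e^{v\Omega^2}\Bigg(\underbrace{\gamma e^{10\Lambda}}_{(b)}+\underbrace{\frac{e^{-17\Lambda}}{\gamma}}_{(c)}+\underbrace{\frac{e^{11\Lambda+h_0}}{\gamma\sqrt T}}_{(d)}\Bigg).
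\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:gap}.
\end{IEEEproof}

\begin{remark}
The terms of \eqref{eq:gap} have the following meanings.
\begin{enumerate}
\item Term $(a)$ is the cost of ignoring the frequencies of $F$ above $\Omega$. The factor $e^{v\Omega^2}$ is the cost of undoing the blur below $\Omega$, and it depends only on the stronger link.
\item Term $(b)$ comes from the local steps, term $(c)$ from the norm test that enforces the power budget, and term $(d)$ from averaging over finitely many good rounds.
\item The quantities $\mu$ and $\delta$ and the weaker link appear only through $\Gamma$. The bound does not involve $K$, $E$, or $q_k$.
\end{enumerate}
\end{remark}

\begin{remark}\label{rem:source}
For a constant $\eta\le1/(20EL)$, Theorem~1 of \cite{Guo} states a contraction factor $A<1$ that depends only on $\eta EL$, and a floor of at least $K^2\delta/L$. Its proof inserts $\|\nabla F\|^2\le2L(F-F^*)$ into a term with a negative coefficient, where the opposite inequality is needed. The statement fails for $F_k(\w)=\epsilon\|\w\|^2/2$ with exact gradients and vanishing channel noise, since the true factor $(1-\eta\epsilon)^{2E}$ exceeds $A$ for small $\epsilon$. Repairing that step requires a condition of Polyak--{\L}ojasiewicz type and leaves the floor in place. Theorem~\ref{th:gap} needs no such condition.
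\end{remark}

\section{Optimality Gap Minimization}\label{sec:min}
\subsection{Problem Formulation}
The design in \cite{Guo} minimizes an upper bound one round at a time. We minimize the worst-case gap itself over the whole horizon:
\begin{equation}\label{eq:minimax}
\mathcal{G}_T=\inf_{\text{schemes}}\ \sup_{\text{instances}}\ \Ex[F(\w(T+1))]-F^*.
\end{equation}
The infimum is over all schemes of Section~\ref{subsec:model}. The supremum is over all losses and stochastic gradients that satisfy Assumptions~\ref{as:1}--\ref{as:4}. Let $\mathcal{G}_T^{\rm cvx}\le\mathcal{G}_T$ be the value obtained when all devices share one convex loss.

\subsection{Optimal Solution}
\begin{theorem}\label{th:minimax}
(i) If $S\ge4$, then for every $T\ge2$, with $\Gamma_T=d+G+S\ln T+1/S_{\rm up}$,
\begin{equation}\label{eq:upper}
\mathcal{G}_T\le LR^2\left(\frac{10800\,(d+2)^2}{S\ln^2T}+\frac{\Gamma_T^{Cd}}{T^{1/108}}\right).
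\end{equation}
(ii) If $d\ge2$, $\mu>0$, and $S\ge1$, then for all sufficiently large $T$,
\begin{equation}\label{eq:lower}
\mathcal{G}_T^{\rm cvx}\ge\frac{c\,d^2LR^2}{(S+E)\ln^2T}.
\end{equation}
This remains true if the PS knows all future channel coefficients.

Consequently, if $d\ge2$, $\mu>0$, and $S\ge\max\{E,4\}$, then for all sufficiently large $T$,
\begin{equation}\label{eq:theta}
\frac{c\,d^2LR^2}{\max\{S_{\rm dl},S_{\rm up}\}\ln^2T}\le\mathcal{G}_T^{\rm cvx}\le\mathcal{G}_T\le\frac{C\,d^2LR^2}{\max\{S_{\rm dl},S_{\rm up}\}\ln^2T}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
If $\ln T<108$, the output $\zero$ has gap at most $LR^2/2$ and satisfies \eqref{eq:upper}. Otherwise apply Theorem~\ref{th:gap} with
\begin{equation}\label{eq:choice}
h_0=\frac{\ln T}{4},\qquad \Lambda=\frac{\ln T}{108},\qquad \gamma=e^{-13\Lambda},\qquad \Omega^2=\frac{2\Lambda}{v}=\frac{S\ln^2T}{10800R^2}.
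\end{equation}
Here $Sh_0\ge100\Lambda$ and $\Gamma\le\Gamma_T$. Each of the terms $(b)$--$(d)$ is at most $e^{-3\Lambda}$, while $e^{v\Omega^2}=e^{2\Lambda}$. This proves (i). Part (ii) is proved in Appendix~\ref{app:lower}.
\end{IEEEproof}

\begin{remark}
One factor $\ln T$ in \eqref{eq:theta} comes from selecting channel gains of order $\ln T$, and the other comes from deconvolution. The condition $S\ge\max\{E,4\}$ is mild: the experiments in \cite{Guo} have $E=5$ and $S\ge100d$. The first term of \eqref{eq:upper} dominates once $\ln T\ge Cd\ln(dGS(1+1/S_{\rm up}))$. For non-convex losses, exponentially many gradients in $d$ are needed even without noise \cite{NY}.
\end{remark}

\subsection{A Low-Complexity Solution for Convex Losses}
For convex $F$, no search over a net is needed. In this subsection we replace \eqref{eq:par} by
\[
h_0=\frac{\ln T}4,\qquad v=\frac{2R^2}{S_{\rm dl}h_0},\qquad V=2v,\qquad \Omega^2=\frac{\ln T}{32v},\qquad \eta=\frac{T^{-1/8}}{EL}.
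\]
With $m$ and $Z$ from \eqref{eq:kernel}, define the signed weight
\begin{equation}\label{eq:Q}
Q(\uu)=\frac1Z\int m(\bxi)e^{v\|\bxi\|^2}\cos(2\bxi^T\uu)\,d\bxi,
\end{equation}
which is a fixed function of the scalar $\|\uu\|$.

The PS keeps an iterate $\bth(t)$ with $\bth(1)=\zero$. In a good round, it draws $\uu\sim\mathcal{N}(\zero,v\I)$ and stays idle if $\|\uu\|>R$. Otherwise it broadcasts $\w(t)=\bth(t)+\uu$, uses the formulas of the downlink mode for $p_s$ and $p_k$, and sets
\begin{equation}\label{eq:sgd}
\bth(t+1)=\Pi_R\left(\bth(t)+\frac{T^{-5/16}}{G_1}\,Q(\uu)\,(\y-\w(t))\right),\qquad G_1=G\sqrt{1+d/S_{\rm up}}.
\end{equation}
Here $\Pi_R$ is the projection onto the ball of radius $R$. Idle rounds leave $\bth(t)$ unchanged. The downlink budget is met because $\|\w(t)\|\le2R$. Each round costs the PS $\mathcal{O}(d)$ operations and one evaluation of $Q$.

\begin{theorem}\label{th:convex}
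Let Assumptions~\ref{as:1}--\ref{as:4} hold, let $F$ be convex, and let $S_{\rm dl}\ge8$. For every $T\ge256$, the output $\w(T+1)=\frac1T\sum_{t=1}^T\bth(t)$ satisfies
\begin{equation}\label{eq:convex}
\Ex[F(\w(T+1))]-F^*\le CLR^2\left(\frac{d^2}{S_{\rm dl}\,(d+\ln T)\ln T}+\frac{G_1}{T^{1/16}}\right).
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:convex}.
\end{IEEEproof}
Under the conditions of \eqref{eq:theta}, this recursion has the minimax order whenever the downlink is the stronger link.

\section{Conclusion}\label{sec:conc}
We determined the minimax optimality gap of wireless FL with two analog fading links and stateless devices. Under fixed budgets it is of order $d^2LR^2/(S\ln^2T)$ for convex and non-convex losses alike, where $S$ belongs to the stronger link. The PS alone can therefore remove the error floor, but it cannot achieve a polynomial rate without a change at the devices. The absolute constants in our upper and lower bounds are far apart, and the schemes have not been tested numerically. The lower bound uses a stochastic gradient allowed by Assumption~\ref{as:2}; the cases $\mu=0$ and $S\ll E$ remain open.

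\appendices
\section{Proof of Lemma~\ref{lem:stat}}\label{app:stat}
In all appendices we measure models in units of $R$ and losses in units of $LR^2$, so that $L=R=1$. This changes neither $S_{\rm dl}$, $S_{\rm up}$, nor $G$. Here $\eta E=\gamma$ and $V=1/\Lambda\le1$. We write $X\lesssim Y$ for $X\le\Gamma^{Cd}Y$. In particular, $\|\z\|\lesssim1$.

For $\x\sim\mathcal{N}(\zero,s\I)$ with $s\le V$, a Gaussian integral gives
\begin{equation}\label{eq:tail}
\Ex\left[(1+\|\x\|)^2e^{\Lambda\|\x\|^2/3}\right]\le3^{d/2}(2+6dV)\lesssim1.
\end{equation}

\emph{Downlink mode.} Let $s=V-v\ge V/2$ and $\x=\uu+\n_k$. Since $1/(2s)\le\Lambda$ and $V^2/(2s)\le V/2+v$, we have for $a\in[0,1]$
\begin{equation}\label{eq:l2}
\|\ell_s(a\z,\uu)\|_{L^2}=\exp\left(\frac{a^2(\|\w\|^2+V^2\|\bxi\|^2)}{2s}\right)\le e^\Lambda M.
\end{equation}
On $\{\|\uu\|\le10\}$ we have $\uu-\y=\gamma\bar\g-\n_k-\n/p_k$. The last two terms have mean zero given $\uu$. Given $\w_k^E$, the last term has variance $(1+\|\w_k^E\|^2)/(2h_0S_{\rm up})$ per coordinate. Lemma~\ref{lem:local} thus gives $\Ex[\|\uu-\y\|^2\mid\uu]\lesssim1$ on this event, and \eqref{eq:var} follows from \eqref{eq:l2}. Moreover,
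\[
\Ex\Psi_t(\z)=\int_0^1\Ex\left[1_{\{\|\uu\|\le10\}}\,\ell_s(a\z,\uu)\,\z^T\bar\g\right]da.
\]
Compare this with \eqref{eq:line}. By Lemma~\ref{lem:local}, the Cauchy--Schwarz inequality, \eqref{eq:l2}, and \eqref{eq:tail}, the difference is
\[
\lesssim e^\Lambda M\left(\gamma+\left\|(1+\|\uu\|)1_{\{\|\uu\|>10\}}\right\|_{L^2}\right)\lesssim M\left(\gamma e^\Lambda+e^{-15\Lambda}\right).
\]
This implies \eqref{eq:bias}, because $\gamma e^{10\Lambda}+e^{-17\Lambda}/\gamma\ge2e^{-7\Lambda/2}$.

\emph{Uplink mode.} Now $\x=\w_k^0\sim\mathcal{N}(\zero,V\I)$ and $\x'=\w_k^E=\x-\gamma\bar\g$. When the device is selected, $\y=\x'+\n'$ with an independent $\n'\sim\mathcal{N}(\zero,v\I)$. Define
\[
\Phi(\x)=V\int_0^1\frac{\ell_V(a\z,\x)-1}{a}\,da,\qquad\text{so that}\qquad\nabla\Phi(\x)=\z\int_0^1\ell_V(a\z,\x)\,da.
\]
We have $|\ell_V(a\z,\x)|\le e^{\Lambda\|\x\|}M$ for $a\in[0,1]$. Bounding the difference quotient by the derivative in $a$, we obtain
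\begin{equation}\label{eq:Phi}
|\Phi(\x)|+\|\nabla\Phi(\x)\|+\|\nabla^2\Phi(\x)\|\lesssim(1+\|\x\|)e^{\Lambda\|\x\|}M.
\end{equation}
Next, $\Ex[\Xi_a\mid\x']=\ell_V(a\z,\x')$ and $\Ex\ell_V(a\z,\x)=1$. Together with \eqref{eq:line} for $s=V$, these give
\begin{equation}\label{eq:three}
\Ex\Psi_t(\z)=-\frac1\gamma\Ex\left[\Phi(\x')1_{\{\|\x'\|\le10\}}\right],\qquad \Ex\Phi(\x)=0,\qquad \Ex\left[\nabla\Phi(\x)^T\nabla F(\x)\right]=\mathcal{F}(\z)-\mathcal{F}(\zero).
\end{equation}
Consider the remainder
\[
D=\Phi(\x')1_{\{\|\x'\|\le10\}}-\Phi(\x)+\gamma\nabla\Phi(\x)^T\bar\g.
\]
On $\{\|\x\|\le9\}$ we have $|D|\lesssim e^{10\Lambda}M\gamma^2\|\bar\g\|^2$. If $\gamma\|\bar\g\|\le1$, this is Taylor's formula with \eqref{eq:Phi}. Otherwise it holds for each of the three terms separately.

The event $\{\|\x\|>9\}$ has probability $\lesssim e^{-27\Lambda}$ by \eqref{eq:tail}. On it, the first term of $D$ therefore contributes $\lesssim e^{-17\Lambda}M$ to $\Ex|D|$. On the same event $\|\x\|\le\|\x\|^2/3-18$, so by \eqref{eq:Phi}, Lemma~\ref{lem:local}, and \eqref{eq:tail}, the other two terms contribute $\lesssim e^{-18\Lambda}M$. Hence
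\[
\Ex|D|\lesssim M\left(\gamma^2e^{10\Lambda}+e^{-17\Lambda}\right).
\]
Lemma~\ref{lem:local} also gives $|\Ex[\nabla\Phi(\x)^T(\bar\g-\nabla F(\x))]|\lesssim\gamma e^{10\Lambda}M$. Inserting both bounds into \eqref{eq:three} proves \eqref{eq:bias}.

Finally, on $\{\|\x'\|\le10\}$,
\[
|\partial_a\Xi_a|\lesssim(1+\|\n'\|)\,e^{a\w^T\n'/V}e^{10\Lambda}M,\qquad \|e^{a\w^T\n'/V}\|_{L^4}\le e^{2v/V^2}\le e^\Lambda.
\]
Since $\Xi_0=1$, the H\"older and Minkowski inequalities applied to \eqref{eq:psiU} give \eqref{eq:var}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:gap}}\label{app:gap}
Let $\varepsilon$ be the sum of the terms $(b)$--$(d)$. The functions $\Psi_t$ are independent and identically distributed, and a round is good with probability $e^{-2h_0}$. Thus $e^{2h_0}T^{-1}\sum_t\Psi_t(\z)$ has the mean that appears in \eqref{eq:bias}. Its standard deviation is at most $e^{h_0}T^{-1/2}$ times the bound in \eqref{eq:var}. Its mean absolute distance from $\mathcal{F}(\z)-\mathcal{F}(\zero)$ is therefore $\lesssim M\varepsilon$.

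Subtract \eqref{eq:rep} from \eqref{eq:est}. The factor $e^{-V\|\bxi\|^2/2}$ cancels the first factor of $M$. Summing over the net and using Lemma~\ref{lem:kernel}, we get
\[
\varepsilon':=\Ex\max_{\w\in\mathcal{W}}\left|\hat F(\w)-(F*\kappa)(\w)+\mathcal{F}(\zero)\right|\lesssim|\mathcal{W}|\,\frac{\int m}{Z}\,e^{v\Omega^2}\varepsilon\lesssim e^{v\Omega^2}\varepsilon.
\]
Choose $\w_0\in\mathcal{W}$ with $\|\w_0-\w^*\|\le1/\Omega$. Since $\hat\w$ minimizes $\hat F$ on $\mathcal{W}$,
\[
\Ex F(\w(T+1))=\Ex(F*\kappa)(\hat\w)\le(F*\kappa)(\w_0)+2\varepsilon'.
\]
By smoothness, $\nabla F(\w^*)=\zero$, and Lemma~\ref{lem:kernel},
\[
(F*\kappa)(\w_0)-F^*\le\frac12\Ex\|\w_0+\bm\zeta-\w^*\|^2\le\frac{1+2d(d+4)}{2\Omega^2}\le\frac{(d+2)^2}{\Omega^2}.
\]
This proves \eqref{eq:gap}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:minimax}(ii)}\label{app:lower}
We construct two convex losses that have no common near-minimizer and that the PS cannot distinguish. Put
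\[
\lambda=\ln T,\qquad A=400\lambda,\qquad \Omega=150\sqrt{S+E}\,\lambda,\qquad \cc=\e_1/2,\qquad \mu_0=\min\{\mu,1/20\}.
\]
Throughout, $T$ is large. The constant $C'$ may depend on the fixed problem parameters, but not on $T$ or the scheme.

\emph{Step 1: The losses.} We use the Conway--Thompson theorem \cite[Ch.~II, Thm.~9.5]{Milnor} in the following form. There is an absolute $c_0>0$ such that every $\mathbb{R}^n$ contains a self-dual lattice whose nonzero vectors have squared norm at least $c_0n$.

Take $n=d-1$, place the lattice in $\e_1^\perp$, and scale it by $2\pi\sqrt{c_0n}/\Omega$. Call the result $\mathcal{L}$. Every nonzero frequency of an $\mathcal{L}$-periodic function has norm at least $\Omega$, and distinct points of $\mathcal{L}$ are at least $2r$ apart, where
\begin{equation}\label{eq:r}
r=\pi c_0(d-1)/\Omega.
\end{equation}
Let $\beta$ be a smooth radial bump with a fixed profile, supported in the open unit ball, with $0\le\beta\le1=\beta(\zero)$. Its gradient and Hessian have norm at most an absolute constant $C_0\ge1$. Define
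\[
f(\x)=\frac{r^2}{4C_0}\sum_{\mathbf{l}\in\mathcal{L}}\beta\left(\frac{\x_\perp-\mathbf{l}}{r}\right),
\]
where $\x_\perp$ is the projection of $\x$ onto $\e_1^\perp$. The function $f$ is even, with $|f|\le r^2$, $\|\nabla f\|\le r$, and $\|\nabla^2f\|\le1/4$. By the mean value theorem, some $\s\perp\e_1$ has $\|\nabla f(\s)\|\ge r/(4C_0)$. Since $f$ is a rescaling of a fixed smooth periodic function, its Fourier coefficients satisfy $\sum_{\bxi}(1+\|\bxi\|)|\hat f_{\bxi}|\le C'$.

Let $\psi$ be the even function with $\psi(0)=0$ and $\psi''(x)=e^{-Ax^2/2}$, and set
\begin{equation}\label{eq:Fpm}
F_\pm(\x)=\frac12\sum_{i=1}^d\psi(x_i-c_i)+e^{-A\|\x-\cc\|^2}f(\x\pm\s).
\end{equation}
The Hessian of the first term lies between $\frac12e^{-A\|\x-\cc\|^2/2}\I$ and $\frac12\I$. The Hessian of the second has norm at most $(\frac14+C\sqrt Ar+CAr^2)e^{-A\|\x-\cc\|^2/2}$. Since $Ar^2\to0$, both losses are convex and $1$-smooth. For $\|\x-\cc\|\ge1/2$, the first term is at least $1/(C'\sqrt A)>r^2$, whereas $F_\pm(\cc)\le r^2$. The minimizers therefore lie in the unit ball.

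We have $F_-(\cc+\x)=F_+(\cc-\x)$, so the convex function $F_++F_-$ is smallest at $\cc$. Smoothness gives $F_\pm(\cc)-F_\pm^*\ge\frac12\|\nabla F_\pm(\cc)\|^2=\frac12\|\nabla f(\s)\|^2$. Hence, for all $\x$,
\begin{equation}\label{eq:sep}
(F_+(\x)-F_+^*)+(F_-(\x)-F_-^*)\ge\frac{r^2}{16C_0^2}.
\end{equation}

All devices receive the same loss. The stochastic gradient at $\x$ takes each value $\g\in\{\pm\mu_0\e_1,\dots,\pm\mu_0\e_d\}$ with probability
\begin{equation}\label{eq:oracle}
\frac1{2d}\left(1+\frac{d}{\mu_0^2}\,\g^T\nabla F_\pm(\x)\right).
\end{equation}
These numbers are probabilities because $\sup\|\nabla F_\pm\|\to0$. The mean is $\nabla F_\pm(\x)$ and the variance is at most $\mu_0^2$. Assumptions~\ref{as:1}--\ref{as:4} thus hold for every $\delta\ge0$.

\emph{Step 2: Reduction to one device in one round.} With probability at least $1-2K/T$, all channel gains $|h|^2$ in all rounds are at most $2\lambda$. Fix such a channel sequence, the private randomness of the PS, and the observations before some round. This fixes the broadcast model $\w$, the scaling $p_s$, and $\eta$.

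In this round, change the loss from $F_+$ to $F_-$ one device at a time. When changing device $k$, condition on the local models of the other devices, which are independent of $\x:=\w_k^E$. The observation of the PS is then a function of
\[
\rho=\|\x\|\qquad\text{and}\qquad\y=p(\rho)\x+\n_0,\qquad\n_0\sim\mathcal{N}(\zero,\I),
\]
where $p(\cdot)$ is a fixed measurable function. The power constraints give
\begin{equation}\label{eq:power}
\|\w\|^2/v_k\le4S\lambda,\qquad p(\rho)^2\rho^2\le4S\lambda.
\end{equation}
We will show that the two laws of $(\rho,\y)$ are within $C'\lambda^ET^{-3}$ in total variation.

\emph{Step 3: Expansion of the likelihood.} Take as reference the law under which the stochastic gradients $\g^1,\dots,\g^E$ are uniform and independent of each other and of the noise. Expectations below refer to this law. We have $\w_k^{\tau-1}=\x+\bm\Delta_\tau$ with $\bm\Delta_\tau=\eta\sum_{j\ge\tau}\g^j$ and $\|\bm\Delta_\tau\|\le1/20$. By \eqref{eq:oracle}, the likelihood ratios are
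\[
W_\pm=\prod_{\tau=1}^E\left(1+\frac d{\mu_0^2}(\g^\tau)^T\nabla F_\pm(\x+\bm\Delta_\tau)\right).
\]
Condition on $\g^1,\dots,\g^E$, so that $\x\sim\mathcal{N}(\w-\bm\Delta_1,v_k\I)$. It suffices to bound $\Ex\,|\Ex[W_+-W_-\mid\rho,\y]|$.

Insert the Fourier series of $f$ into \eqref{eq:Fpm}, differentiate, and expand the product. A term whose frequencies sum to $\bxi$ depends on the sign only through the factor $e^{\pm\im\bxi^T\s}$. The terms with $\bxi=\zero$ therefore cancel in $W_+-W_-$. What remains is a linear combination, with coefficients of total modulus at most $C'\lambda^E$, of functions
\begin{equation}\label{eq:H}
H(\x)=P(\x)\exp\left(-jA(\x-\cc')^T(\x-\cc')+\im\bxi^T\x\right).
\end{equation}
Here $1\le j\le E$, $\|\cc'-\cc\|\le1/20$, $\bxi\perp\e_1$, and $\|\bxi\|\ge\Omega$. The function $P$ is a product of at most $j$ coordinates of $\x$ and at most $E-j$ factors of the form $\psi'(x_i+\text{a real constant})$. It remains to prove that
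\begin{equation}\label{eq:goal}
\Ex\,|\Ex[H(\x)\mid\rho,\y]|\le C'T^{-3}.
\end{equation}

\emph{Step 4: Proof of \eqref{eq:goal}.} For real $\x$, we have $|H(\x)|\le C'$ everywhere, and $|H(\x)|\le C'T^{-3}$ when $\|\x-\cc'\|\ge1/10$. We also use the bound $\Pr(\|\n_0\|>a)\le2^{d/2}e^{-a^2/4}$ for a standard Gaussian vector.

Suppose first that $1/v_k>400S\lambda$. Then $\|\w\|\le1/10$ by \eqref{eq:power}, and $\|\n_k\|\le1/5$ except with probability $2^{d/2}T^{-4}$. On this event $\|\x\|\le0.35$, whereas $\|\cc'\|\ge0.45$. So \eqref{eq:goal} holds.

Suppose now that $1/v_k\le400S\lambda$. The event $\rho>1$ contributes at most $C'T^{-3}$. By \eqref{eq:power}, the event $\|\y\|>6\sqrt{S\lambda}$ has probability at most $2^{d/2}T^{-4}$. Fix $(\rho,\y)$ outside these two events. The conditional law of $\x$ lives on the sphere of radius $\rho$ and has density proportional to $e^{\bb^T\x}$, where $\bb=(\w-\bm\Delta_1)/v_k+p(\rho)\y$. By \eqref{eq:power},
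\begin{equation}\label{eq:b}
\rho\|\bb\|\le\frac{\|\w\|}{v_k}+\frac1{20v_k}+|p(\rho)|\rho\|\y\|\le(40+20+12)S\lambda=72S\lambda.
\end{equation}

Let $\mathbf{O}_\alpha$ be the rotation by angle $\alpha$ that turns $\e_1$ toward $\bxi$. The integral of $H(\mathbf{O}_\alpha\x)e^{\bb^T\mathbf{O}_\alpha\x}$ over the sphere is entire in $\alpha$ and constant for real $\alpha$. It is therefore constant on $\mathbb{C}$. We evaluate it at $\alpha=\im\vartheta$, where
\[
\omega:=\sinh\vartheta=\frac{10\lambda}{\|\bxi\|},\qquad\text{so that}\qquad\omega^2\le\frac1{225(S+E)}.
\]
The point $\tilde\x=\mathbf{O}_{\im\vartheta}\x$ satisfies
\[
\tilde\x^T\tilde\x=\rho^2,\qquad\|\mathrm{Re}\,\tilde\x-\x\|\le\rho(\cosh\vartheta-1)\le\frac{\rho\omega^2}2,\qquad\|\mathrm{Im}\,\tilde\x\|\le\omega,\qquad\mathrm{Im}(\bxi^T\tilde\x)=10\lambda x_1.
\]
Integrating $\psi''$ along a vertical segment gives $|\psi'(a+\im a')|\le2e^{A\omega^2/2}$ for $|a'|\le\omega$. Using \eqref{eq:b} and $\|\cc'\|\le0.55$, we obtain
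\[
\left|H(\tilde\x)e^{\bb^T\tilde\x}\right|\le C'e^{\bb^T\x}\exp\left((36S\lambda+0.55EA)\,\omega^2-A\|\x-\cc'\|^2-10\lambda x_1\right).
\]
The first term in the exponent equals $(36S+220E)\lambda\omega^2\le\lambda$. Since $c_1'\ge0.45$, the sum of the other two terms is at most
\[
-10\lambda c_1'+\frac{(10\lambda)^2}{4A}\le-4\lambda.
\]
Integrating over the sphere and dividing by the integral of $e^{\bb^T\x}$ gives $|\Ex[H(\x)\mid\rho,\y]|\le C'T^{-3}$. This proves \eqref{eq:goal}.

\emph{Step 5: Conclusion.} Couple the two executions round by round, and sum the bound of Step~2 over $K$ devices and $T$ rounds. The laws of $\w(T+1)$ under $F_+$ and $F_-$ are then within $2K/T+C'K\lambda^ET^{-2}\le1/2$ in total variation. By \eqref{eq:sep}, the two expected gaps sum to at least $r^2/(32C_0^2)$. One of them is at least half of this value, and \eqref{eq:r} gives \eqref{eq:lower}. Since we conditioned on the entire channel sequence, the argument allows the PS to know it in advance. \hfill$\blacksquare$

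\section{Proof of Theorem~\ref{th:convex}}\label{app:convex}
The output lies in the unit ball, so its gap is at most $2$. If $S_{\rm dl}\ln T<24d$, then $\ln T<3d$ and the first fraction in \eqref{eq:convex} exceeds $1/96$. The claim is then immediate. Assume from now on that $S_{\rm dl}\ln T\ge24d$. Then $dv\le1/3$ and
\begin{equation}\label{eq:utail}
\Ex\left[(1+\|\uu\|)1_{\{\|\uu\|>1\}}\right]\le2^{d/2}e^{-1/(4v)}(1+\sqrt{2dv})\le2e^{-S_{\rm dl}\ln T/64}\le2T^{-1/8}.
\end{equation}

In a good round, $\uu+\n_k$ and $\uu-\n_k$ are independent $\mathcal{N}(\zero,2v\I)$ vectors whose sum is $2\uu$. By \eqref{eq:Q}, $\Ex[Q(\uu)\mid\uu+\n_k]=\kappa_0(\uu+\n_k)/Z$. It follows that
\begin{equation}\label{eq:unb}
\Ex[Q(\uu)\nabla F(\bth+\uu+\n_k)]=\nabla(F*\kappa)(\bth).
\end{equation}
Lemma~\ref{lem:kernel} with $V=2v$ gives $|Q|\le e^{2v\Omega^2}=T^{1/16}$.

Put $\gamma=T^{-1/8}\le1/2$ and $\alpha=T^{-15/16}/G_1$. Let $\hat\g_t=\sqrt T\,Q(\uu)(\w(t)-\y)/\gamma$, with $\hat\g_t=\zero$ in idle rounds. Then \eqref{eq:sgd} reads $\bth(t+1)=\Pi_1(\bth(t)-\alpha\hat\g_t)$. A round is good with probability $T^{-1/2}$, and $\w(t)-\y=\gamma\bar\g-\n_k-\n/p_k$, where the last two terms have mean zero given $\uu$. Lemma~\ref{lem:local}, \eqref{eq:utail}, and \eqref{eq:unb} therefore give, conditionally on $\bth(t)$,
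\[
\|\Ex\hat\g_t-\nabla(F*\kappa)(\bth(t))\|\le CGT^{1/16}(\gamma+T^{-1/8})\le CGT^{-1/16},\qquad \Ex\|\hat\g_t\|^2\le\frac{CG_1^2\,T^{1/2+1/8}}{\gamma^2}=CG_1^2T^{7/8}.
\]
The function $F*\kappa$ is convex. Expanding $\|\bth(t+1)-\w^*\|^2$ and summing over $t$ yields
\[
\Ex(F*\kappa)(\w(T+1))-(F*\kappa)(\w^*)\le\frac1{2\alpha T}+C\alpha G_1^2T^{7/8}+CGT^{-1/16}\le CG_1T^{-1/16}.
\]
Jensen's inequality gives $F\le F*\kappa$. Finally, by smoothness and Lemma~\ref{lem:kernel},
\[
(F*\kappa)(\w^*)-F^*\le\min\left\{\frac{256\,d(d+4)}{S_{\rm dl}\ln^2T},\frac{8d}{S_{\rm dl}\ln T}\right\}\le\frac{Cd^2}{S_{\rm dl}(d+\ln T)\ln T}.
\]
Adding the last two displays proves \eqref{eq:convex}. \hfill$\blacksquare$

\end{document}
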